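\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\grd}{\operatorname{grd}}
\newcommand{\opt}{\operatorname{opt}}

\title{Characterization of canonical systems with seven and eight types of coins\\ for the change-making problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system of coins $1=c_1<\cdots<c_n$ is canonical if the greedy algorithm pays every value with as few coins as possible.
Explicit characterizations of canonical systems are known for $n\le 6$.
We give one for $n=7$ and $n=8$.
Every such system is obtained from a shorter canonical system by appending one coin or three coins under explicit conditions, apart from one system with seven types of coins, and five one-parameter families and eight further systems with eight types.
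We also characterize canonical systems for every $n\ge5$ under the assumptions that $(c_1,\ldots,c_{n-3})$ is canonical and $c_n>c_{n-2}+c_{n-3}$.
Finally, for every $n\ge13$ with $n\equiv1\pmod 3$, we construct a canonical system such that $(c_1,\ldots,c_k)$ is noncanonical for all $4\le k<n$.
This disproves a conjecture of Adamaszek and Adamaszek.
\end{abstract}

\section{Introduction}

In the change-making problem, we are given a system of coins $C=(c_1,\ldots,c_n)$, consisting of integers $1=c_1<\cdots<c_n$, and we must pay a value $v$ with the fewest coins.
The greedy algorithm always takes the largest coin that does not exceed the remaining value.
It can fail: in the system $(1,2,4,5)$ it pays $8$ as $5+2+1$, although $8=4+4$.
A system on which it never fails is called canonical.

Whether one given system is canonical can be decided in polynomial time~\cite{Pe05}.
Describing all canonical systems with $n$ types of coins is a different task.
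Its difficulty is that a canonical system may become noncanonical when its largest coin is removed, as $(1,2,4,5,8)$ does, so a simple induction on $n$ is not available.
The task was solved for $n\le5$ in~\cite{KoZa94,AdAd10,Cai09} and for $n=6$ by Suzuki and Miyashiro~\cite{SuMi21}.
Van Cott and Zhang~\cite{VaZh23} independently obtained a simpler form of the case $n=6$ and constructed three infinite families of longer canonical systems.
To our knowledge, no complete characterization has been given for any $n\ge7$.

This paper settles $n=7$ and $n=8$, by one argument that also covers $n=5$ and $n=6$.
The argument studies the numbers $c_n-c_i$, which are the smallest elements of a numerical semigroup when $C$ is canonical.
It also yields a characterization for all $n\ge5$ when the first $n-3$ coins form a canonical system and $c_n>c_{n-2}+c_{n-3}$.
In addition, we disprove a conjecture from~\cite{AdAd10} on systems with $3r+1$ types of coins for every $r\ge4$, and we prove it for $r=2$.
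None of our proofs relies on a computer search.

Section~\ref{S2} states the characterization and the earlier results that we use.
Section~\ref{S3} proves the characterization, with two case analyses deferred to the appendices.
Section~\ref{S4} contains the results for general $n$.

\section{Canonical systems and their characterization}\label{S2}

\subsection{Definitions and statement of the characterization}

Let $\opt_C(v)$ be the least number of coins of $C$ with sum $v$, and let $\grd_C(v)$ be the number of coins used by the greedy algorithm; both are $0$ for $v=0$.
A value $v$ with $\opt_C(v)<\grd_C(v)$ is a \emph{counterexample} to $C$, and $C$ is \emph{canonical} if it has none.
We write $C_k=(c_1,\ldots,c_k)$ and $\overline C=\{0,c_1,\ldots,c_n\}$.
The system obtained from a system $A$ by appending a larger coin $b$ is denoted by $(A,b)$.

\begin{definition}
Let $A$ be a system with largest coin $p$.
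An integer $b>p$ is \emph{admissible} for $A$ if $\grd_A(mp-b)\le m-1$ for $m=\lceil b/p\rceil$.
For a positive integer $u$, the system $A$ is \emph{$u$-closed} if $c-u\in\overline A$ for every coin $c\ge u$ of $A$.
\end{definition}

Admissibility is the test in the classical one-point theorem.

\begin{thm}[Magazine, Nemhauser, and Trotter~\cite{MaNeTr75}, Hu and Lenard~\cite{HuLe76}]\label{T:one}
Let $A$ be canonical with largest coin $p$, and let $b>p$.
If $b$ is admissible for $A$, then $(A,b)$ is canonical.
Otherwise $\lceil b/p\rceil p$ is a counterexample to $(A,b)$.
\end{thm}

It therefore suffices to find the canonical systems $C$ for which $C_{n-1}$ is noncanonical.
The known cases are as follows.

\begin{thm}[Adamaszek and Adamaszek~\cite{AdAd10}, Cai~\cite{Cai09}; see also~\cite{CoCoSt08}]\label{T:five}
For $2\le n\le5$, the system $C$ is canonical and $C_{n-1}$ is noncanonical if and only if $C=(1,2,k,k+1,2k)$ with $k\ge4$.
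\end{thm}

\begin{thm}[Suzuki and Miyashiro~\cite{SuMi21}; see also~\cite{VaZh23}]\label{T:six}
For $n=6$ and $\ell=\lceil c_5/c_3\rceil$, the system $C$ is canonical and $C_5$ is noncanonical if and only if $C$ is one of the following:
\begin{itemize}
\item $(1,2,3,x,x+1,2x)$ with $x\ge5$;
\item $(1,a,2a-1,x,x+a-1,2x-1)$ with $x\ge3a-1$ and $\grd_C(\ell c_3)\le\ell$;
\item $(1,a,2a,x,x+a,2x)$ with $x\ge3a-1$, $x\ne3a$, and $\grd_C(\ell c_3)\le\ell$.
\end{itemize}
\end{thm}

Our characterization is the next proposition, which is proved in Section~\ref{S3}.

\begin{proposition}\label{P:main}
Let $C=(c_1,\ldots,c_n)$ with $5\le n\le8$, and put $P=C_{n-3}$ and $u=c_{n-1}-c_{n-2}$.
Then $C$ is canonical if and only if at least one of (a), (b), and (c) holds.
\begin{itemize}
\item[(a)] $C_{n-1}$ is canonical and $c_n$ is admissible for $C_{n-1}$.
\item[(b)] All of the following hold:
\begin{itemize}
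\item[(b1)] $P$ is canonical and $u$-closed, and $c_n=2c_{n-1}-q$ for a coin $q\ge2u$ of $P$;
\item[(b2)] $c_{n-1}$ is admissible for $P$;
\item[(b3)] $c_{n-3}-c_{n-4}=u$, or $c_{n-2}$ is admissible for $P$.
\end{itemize}
\item[(c)] $C$ is listed in Table~\ref{Tab}.
\end{itemize}
\end{proposition}

\begin{table}[ht]
\centering
\caption{The exceptional systems. The last column is used in Lemma~\ref{L:table}.}\label{Tab}
\smallskip
\begin{tabular}{lll}
\hline
Name & System & Generators\\
\hline
$S_0$ & $(1,2,3,5,6,7,11)$ & $4,5,6$\\
\hline
$F_1$ & $(1,k,2k,3k,5k,6k,7k,11k)$, $k\ge2$ & \\
$F_2$ & $(1,k+1,2k+1,3k+1,5k+1,6k+1,7k+1,11k+1)$, $k\ge2$ & $4k,5k,6k,11k+1$\\
$F_3$ & $(1,2,3,4,k+2,k+3,k+4,2k+4)$, $k\ge4$ & $k,k+1,k+2$\\
$F_4$ & $(1,2,k+1,k+2,2k+1,2k+2,3k+2,4k+2)$, $k\ge3$ & $k,2k+1$\\
$F_5$ & $(1,2,k,k+1,2k,k^2-k+1,k^2+1,2k^2-2k+2)$, $k\ge5$ odd & \\
$S_1$ & $(1,2,3,4,6,7,8,13)$ & $5,6,7,9$\\
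$S_2$ & $(1,2,3,4,6,8,9,14)$ & $5,6,8$\\
$S_3$ & $(1,2,3,4,7,9,10,16)$ & $6,7,9$\\
$S_4$ & $(1,2,3,5,6,7,9,13)$ & $4,6,7$\\
$S_5$ & $(1,2,3,5,8,9,11,17)$ & $6,8,9$\\
$S_6$ & $(1,2,3,5,6,7,10,14)$ & $4,7,9$\\
$S_7$ & $(1,2,3,5,6,10,13,20)$ & $7,10,15,18,19$\\
$S_8$ & $(1,2,4,5,7,9,12,17)$ & $5,8,12$\\
\hline
\end{tabular}
\end{table}

The three families of Theorem~\ref{T:six} are instances of (b).
Corollary~\ref{C:seven} below writes out the case $n=7$ in the same style.

\subsection{Earlier results related to the proof}

We use two general facts.

\begin{thm}[Kozen and Zaks~\cite{KoZa94}]\label{T:KZ}
The minimum counterexample to a noncanonical system $(c_1,\ldots,c_n)$ is less than $c_{n-1}+c_n$.
\end{thm}

\begin{thm}[Adamaszek and Adamaszek~\cite{AdAd10}]\label{T:AA}
If $C$ is canonical and $n\ge3$, then $C_3$ is canonical and $c_{i+1}-c_i\ge c_2-1$ for $1\le i<n$.
In particular, if two coins differ by $1$, then $c_2=2$.
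\end{thm}

\begin{definition}[Cai~\cite{Cai09}]
A system is \emph{tight} if no value below its largest coin is a counterexample.
\end{definition}

Cai~\cite{Cai09} proved that if $C_3$ is canonical and both $C_{n-1}$ and $C$ are tight and noncanonical, then some sum of two coins is a counterexample to $C$.
Lemma~\ref{L:two} below is a variant of this theorem with a different hypothesis, and we prove it directly.

\begin{definition}[Adamaszek and Adamaszek~\cite{AdAd10}]
The \emph{$+/-$ class} of $C$ is the word of length $n$ whose $k$th letter is $+$ or $-$ according as $C_k$ is canonical or not.
\end{definition}

Systems of class ${+}{+}{+}{-}\cdots{-}{+}$ exist for all $n\ge5$ with $n\not\equiv1\pmod3$~\cite{AdAd10,VaZh23}.
Adamaszek and Adamaszek~\cite[Section~6]{AdAd10} conjectured that there are none for $n\equiv1\pmod3$, and the computer search of Van Cott and Zhang~\cite{VaZh23} found none.
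We return to this question in Section~\ref{S4}.
These papers also overlap with Table~\ref{Tab}: the family $F_4$ is of the fixed gap type studied in~\cite{VaZh23}, and its member with $k=3$ appears in~\cite{AdAd10}.
What we claim as new about the table is its completeness.

\section{Characterization of canonical systems with seven and eight types of coins}\label{S3}

We begin with three lemmas that hold for any number of coins.
The first is used in~\cite{SuMi21}, and the second is one of the standard arguments of~\cite{AdAd10}.

\begin{lemma}\label{L:prefix}
Let $C$ be canonical and $k<n$.
Every counterexample to $C_k$ is at least $c_{k+1}$.
Hence $C_k$ is tight, and if it is noncanonical, then $c_{k+1}<c_{k-1}+c_k$.
\end{lemma}
\begin{proof}
A value below $c_{k+1}$ has the same representations in $C_k$ as in $C$.
The last claim follows from Theorem~\ref{T:KZ}.
\end{proof}

Put $T(C)=\{c_n-c: c\in\overline C\}$, a set with $n+1$ elements.
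We call $T(C)$ \emph{additive} if $s+t\in T(C)$ whenever $s,t\in T(C)$ and $s+t\le c_n$.
Equivalently, $a+b-c_n\in\overline C$ for all coins $a,b$ with $a+b\ge c_n$.
Taking $b=c_{n-1}$ shows that $C$ is then $(c_n-c_{n-1})$-closed.
In particular, no difference of consecutive coins then exceeds $c_n-c_{n-1}$.

\begin{lemma}\label{L:sum}
Let $C$ be canonical, let $a$ and $b$ be coins, and let $c$ be the largest coin with $c\le a+b$.
Then $a+b-c\in\overline C$.
In particular, $T(C)$ is additive.
\end{lemma}
\begin{proof}
The greedy representation of $a+b$ starts with $c$ and has at most two coins.
\end{proof}

\begin{lemma}\label{L:two}
A system with $c_n\le2c_{n-1}$ is canonical if and only if it is tight and $T(C)$ is additive.
\end{lemma}
\begin{proof}
Necessity follows from Lemma~\ref{L:sum}.
For sufficiency, put $N=c_n$, $y=c_{n-1}$, and $d=N-y\le y$.
Suppose that $w$ is the minimum counterexample, and let $k=\opt_C(w)$.
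Tightness gives $w>N$, and additivity gives $k\ge3$.
No optimal representation of $w$ contains $N$, since otherwise $\grd_C(w)=1+\grd_C(w-N)=1+\opt_C(w-N)=k$.

Let $b$ be any coin that occurs in an optimal representation of $w$.
Then $b$ and the greedy representation of $w-b$ together form an optimal representation, so $w-b<N$.
This greedy representation has $k-1\ge2$ coins.
Its second coin $b'$ is less than a difference of consecutive coins, so $b'<d$.
Applying the same argument to $b'$ gives $y<w-b'<N$.
Hence $w<N+d$, and some optimal representation of $w$ contains $y$.

Replacing this coin by $y-d\in\overline C$ shows that $\opt_C(w-d)\le k$.
However, $y<w-d<N$, so $\grd_C(w-d)=1+\grd_C(w-N)=\grd_C(w)>k$.
This contradicts tightness.
\end{proof}

From now on $n\ge5$, and we use the following notation:
\begin{gather*}
P=C_{n-3},\quad p'=c_{n-4},\quad p=c_{n-3},\quad x=c_{n-2},\quad y=c_{n-1},\quad N=c_n,\\
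u=y-x,\quad d=N-y,\quad e=N-x=d+u,\\
q=2y-N=y-d,\quad z=2x-N=q-2u,\quad T=T(C),\quad h=\grd_P.
\end{gather*}
The four smallest elements of $T$ are $0<d<e<N-p$.
Lemmas~\ref{L:top}--\ref{L:b} prove necessity in Proposition~\ref{P:main}, under the hypothesis
\[
\text{$C$ is canonical and $C_{n-1}$ is noncanonical.}\tag{H}
\]
Lemma~\ref{L:top} reduces the problem to $u<d$, and the next four lemmas distinguish whether $P$ is $u$-closed and whether it is canonical.
Lemmas~\ref{L:suff} and~\ref{L:table} then prove sufficiency.

\begin{lemma}\label{L:top}
Assume (H). Then $u\le d<x$.
If $u=d$, then $N\le2p$ and $n\ge8$, and $C$ belongs to $F_4$ when $n=8$.
If $u<d$, the following hold:
\begin{itemize}
\item[(i)] $2e\le N$, and $z$, $z+u$, and $q=z+2u$ belong to $\overline P$;
\item[(ii)] $c-u\in\overline C$ for every coin $c$ with $u\le c<e$;
\item[(iii)] if $p<e$, then $x-u\notin\overline C$;
\item[(iv)] if $N>2p$ or $q=p$, then $y$ is admissible for $P$.
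\end{itemize}
\end{lemma}
\begin{proof}
Additivity gives $u\le d$, and Lemma~\ref{L:prefix} gives $d<x$.
Thus $y<2x$.
Since $C_{n-1}$ is tight and noncanonical, Lemma~\ref{L:two} yields coins $a,b\le y$ with $a+b\ge y$ and $a+b-y\notin\overline C$.
Their sum is a counterexample to $C_{n-1}$, so $a+b\ge N$.
The positive elements $s=N-a$ and $t=N-b$ of $T$ therefore satisfy
\begin{equation}\label{E:st}
s+t\le N,\qquad s+t-d\notin T.
\end{equation}
Neither is a multiple of $d$.
Indeed, if $s=jd$, then $t+(j-1)d\in T$ by additivity.

Suppose $u=d$, so that $e=2d$.
Then $f=\min(s,t)\ge N-p>2d$ and $2f\le N$, whence $N\le2p$.
The set $T$ contains the nine distinct numbers
\[
0,\ d,\ 2d,\ 3d,\ 4d,\ f,\ f+d,\ f+2d,\ 2f,
\]
so $n\ge8$.
If $n=8$, these are all of $T$, and the two largest differ by $c_1=1$.
Thus $f=2d+1$, and $C$ has the form $F_4$ with $k=d\ge2$.
For $d=2$, the system $C_7=(1,2,3,4,5,6,8)$ is canonical by Theorem~\ref{T:one}, so $d\ge3$.

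Now suppose $u<d$.

(i) Since $s,t\ge e$, we have $2e\le N$.
Thus $2e$, $d+e$, and $2d$ belong to $T$, and all exceed $e$.
Subtracting them from $N$ gives $z$, $z+u$, and $q$.

(ii) Apply Lemma~\ref{L:sum} to $x+c$, which satisfies $y\le x+c<N$.

(iii) Every element of $T$ above $e$ is at least $N-p>N-e$.
Hence $s=t=e$, and \eqref{E:st} gives $e+u\notin T$, that is, $x-u\notin\overline C$.

(iv) Let $\ell=\lceil y/p\rceil$.
If $\ell p<N$, then $1+h(\ell p-y)=\grd_C(\ell p)\le\ell$, as required.
Otherwise $d\le\ell p-y<p$, so $y=q+d<2p$, $\ell=2$, and $N\le2p$.
By assumption $q=p$, and $2p-y=p-d\in\overline P$ because $C$ is $d$-closed.
\end{proof}

\begin{lemma}\label{L:open}
Assume (H), $n\le8$, and $u<d$.
If $P$ is not $u$-closed, then $C$ belongs to $F_1$, $F_2$, or $F_3$, or is one of $S_0,\ldots,S_5$.
\end{lemma}

The proof is given in Appendix~\ref{AppA}.

\begin{lemma}\label{L:shape}
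Assume that $C$ is canonical, $n\le8$, $P$ is $u$-closed, and $p\ge2u$.
If $p-p'=u$, then $P$ is canonical.
Otherwise $P$ is one of the following:
\begin{itemize}
\item[(i)] $(1,2,3,4)$ with $u=2$;
\item[(ii)] $(1,2,u,u+1,2u)$ with $u\ge3$;
\item[(iii)] $(1,a,r+u,a+u,r+2u)$ with $r\in\{0,1\}$ and $2\le a<r+u$.
\end{itemize}
The systems (i) and (ii) are canonical, and (iii) is canonical if and only if $u=2(a-r)$.
\end{lemma}
\begin{proof}
Suppose $p-p'=u$.
Then $2p'-p=p-2u\in\overline P$, so $p$ is admissible for $C_{n-4}$.
We are done if $C_{n-4}$ is canonical.
By Theorem~\ref{T:AA}, it remains to consider $n=8$ with $C_4$ noncanonical.
Lemma~\ref{L:prefix} gives $u=c_5-c_4<c_3$, so $c_3-u$ and $c_4-u$ are coins.
If $c_4-u=c_3$, then $2c_3-c_4=c_3-u$ is a coin and $C_4$ is canonical by Theorem~\ref{T:one}.
Hence $c_3=u+1$ and $c_4=u+c_2<2c_3$.
By Theorem~\ref{T:one}, $2c_3$ is a counterexample to $C_4$, so $2u+2\ge c_5=2u+c_2$.
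Thus $P=(1,2,u+1,u+2,2u+2)$, where $u\ge3$ because $C_4$ is noncanonical.
This system is canonical by Theorem~\ref{T:five}.

Otherwise $p-p'<u$, because $P$ is $u$-closed.
Put $r=p-2u$ and $j=p'-(p-u)$, so that $0<j<u$.
The set $\overline P$ has at most six elements and contains
\[
r<r+j<r+u<r+j+u<r+2u.
\]
If $r>0$, the sixth element is $0$ and $r=1$.
If $r=0$ and $j\ge2$, the sixth element is $1$.
Both cases give (iii) with $a=r+j$.
If $r=0$ and $j=1$, then $c_2=2$ by Theorem~\ref{T:AA}, which gives (i) or (ii).

The systems (i) and (ii) are canonical by Theorems~\ref{T:one} and~\ref{T:five}.
In (iii) we have $2c_4=p+(2a-r)$ and $a<2a-r<a+u$.
If $P$ is canonical, Lemma~\ref{L:sum} therefore gives $2a-r=r+u$.
Conversely, this equality makes $P$ equal to $(1,a,2a,3a,4a)$ or $(1,a,2a-1,3a-2,4a-3)$, and both are canonical by Theorem~\ref{T:one}.
\end{proof}

Under (H) and $u<d$, the assumption $p\ge2u$ of Lemma~\ref{L:shape} holds by Lemma~\ref{L:top}(i).

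\begin{lemma}\label{L:noncan}
Assume (H), $n\le8$, and $u<d$.
If $P$ is $u$-closed and noncanonical, then $C$ is $S_6$, $S_7$, or $S_8$.
\end{lemma}

The proof is given in Appendix~\ref{AppB}.

\begin{lemma}\label{L:b}
Assume (H), $n\le8$, and $u<d$.
If $P$ is $u$-closed and canonical, then $C$ satisfies (b) or belongs to $F_5$.
\end{lemma}
\begin{proof}
Condition (b1) follows from Lemma~\ref{L:top}(i).
For (b2), Lemma~\ref{L:top}(iv) leaves the case $N\le2p$ and $q<p$.
Then $f=N-p$ satisfies $e<f<2d$ and $2f\le N$, so $T$ consists of the nine numbers
\[
0<d<e<f<2d<d+e<2e<e+f<2f=N.
\]
The element $d+f$ of $T$ lies strictly between $d+e$ and $e+f$, so it equals $2e$.
Hence $p=f=d+2u$, and $2p-y=d=p-2u\in\overline P$.
This proves (b2).

Suppose that (b3) fails, and put $m=\lceil x/p\rceil\ge2$.
Then $mp$ is a counterexample to $C_{n-2}$, so $mp\ge y$ and $m=\lceil y/p\rceil$.
Since $y$ is admissible for $P$ and $x$ is not, the number $\rho=mp-y$ satisfies
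\begin{equation}\label{E:rho}
0\le\rho<p-u,\qquad h(\rho)\le m-1<h(\rho+u).
\end{equation}
Put $j=p'-(p-u)$, so that $0<j<u$.
The value $(m-1)p+p'=x+\rho+j$ is a sum of $m$ coins.
As $C$ is canonical,
\begin{equation}\label{E:j}
h(\rho+j)\le m-1\qquad\text{if }\rho+j<u.
\end{equation}
By Lemma~\ref{L:shape}, there are four cases.
\begin{itemize}
\item $P=(1,2,3,4)$.
Here $h(\rho+u)\le1$, contrary to \eqref{E:rho}.

\item $P=(1,j,2j,3j,4j)$ and $u=2j$.
We have $h(\rho+u)=h(\rho)$ for $j\le\rho<2j$.
Hence \eqref{E:rho} gives $\rho<j$ and $m=\rho+1$.
Then $h(\rho+j)=m$, contrary to \eqref{E:j}.

\item $P=(1,j+1,2j+1,3j+1,4j+1)$ and $u=2j$.
We have $h(\rho+u)=h(\rho)$ for $1\le\rho\le2j$.
Hence $\rho=0$ and $m\le h(2j)=j=h(j)$, contrary to \eqref{E:j}.

\item $P=(1,2,u,u+1,2u)$ and $j=1$.
Here $h(\rho)=\lceil\rho/2\rceil$ and $h(\rho+u)=1+\lfloor\rho/2\rfloor$.
Hence $\rho$ is even and $m=1+\rho/2$.
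If $\rho+1<u$, then $h(\rho+1)=m$, contrary to \eqref{E:j}.
Thus $\rho=u-1$, the number $u$ is odd, and $y=mp-\rho=u^2+1$.
Since $q\ge2u$ forces $q=2u$, the system has the form $F_5$ with $k=u$.
For $u=3$ we would have $p=6<e=7$ and $x-u=4\in\overline C$, contrary to Lemma~\ref{L:top}(iii).\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{T:nec}
If $5\le n\le8$ and (H) holds, then $C$ satisfies (b) or (c) of Proposition~\ref{P:main}.
\end{thm}
\begin{proof}
Combine Lemmas~\ref{L:top}, \ref{L:open}, \ref{L:noncan}, and~\ref{L:b}.
\end{proof}

We turn to sufficiency.
As in~\cite{SuMi21}, we first prove tightness and then examine sums of two coins.
The next lemma has no upper bound on $n$, and it uses the following weaker form of (b3):
\begin{equation}\label{E:weak}
\grd_P(x+w)>\grd_P(w)\qquad\text{for }0\le w<u.
\end{equation}

\begin{lemma}\label{L:suff}
Let $n\ge5$, and assume (b1) and (b2).
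Then (b3) implies \eqref{E:weak}, and \eqref{E:weak} implies that $C$ is canonical.
\end{lemma}
\begin{proof}
We have $h=\opt_P$, and $(P,y)$ is canonical by Theorem~\ref{T:one}.
Therefore
\begin{equation}\label{E:y}
h(y+w)\ge1+h(w)\qquad\text{for }0\le w<y.
\end{equation}
Since $p-u$ is a coin, $1+h(w)=h(w+p)\le h(w+u)+1$, that is,
\begin{equation}\label{E:u}
h(w)\le h(w+u)\qquad\text{for }w\ge0.
\end{equation}
Moreover, $d=x+u-q$ and $2u\le q<x$ give $u<d<x$.

Let $0\le w<u$.
If $x$ is admissible for $P$, then $(P,x)$ is canonical, so $1+h(w)\le h(x+w)$.
If $p-p'=u$, then \eqref{E:y} gives
\[
1+h(x+w)=h(x+w+p)=h(y+p'+w)\ge1+h(p'+w)=2+h(w).
\]
Thus (b3) implies \eqref{E:weak}.

Now assume \eqref{E:weak}, and let $v<N$.
Since $N=2x-z\le2x$, a representation of $v$ contains at most one coin outside $P$.
Hence $\opt_C(v)$ is the least of those numbers
\[
h(v),\qquad 1+h(v-x),\qquad 1+h(v-y)
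\]
whose arguments are nonnegative.
For $v<x$, the greedy algorithm attains the first.
For $x\le v<y$, it attains the second, which is the least by \eqref{E:weak}.
For $y\le v<N$, it attains the third, which is the least by \eqref{E:y} and \eqref{E:u}.
Thus $C$ is tight.

Lemma~\ref{L:sum}, applied to $(P,y)$, gives $a+b-y\in\overline P$ for all coins $a,b$ of $P$ with $a+b\ge y$.
Taking $b=q$ shows that $P$ is $d$-closed.
Now let $a\le b<N$ be coins of $C$ with $a+b\ge N$.
If $a\ge x$, then $a+b-N$ is $q$, $q-u$, or $q-2u$.
If $a\le p$, then $a+b-N$ is $a-d$, $a-d-u$, or $(a+b-y)-d$, according as $b=y$, $b=x$, or $b\le p$.
In each case $a+b-N\in\overline P$.
Thus $T$ is additive, and $C$ is canonical by Lemma~\ref{L:two}.
\end{proof}

\begin{lemma}\label{L:table}
Every system in Table~\ref{Tab} is canonical.
\end{lemma}
\begin{proof}
In each row with listed generators, $N\le2y$, and $T$ is the set of their nonnegative integer combinations that do not exceed $N$.
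Hence $T$ is additive, and by Lemma~\ref{L:two} it suffices to prove tightness for these rows.

\emph{The systems $S_0,\ldots,S_8$.}
The greedy algorithm pays every value below $N$ with at most two coins, except for $15$ in $S_3$, $S_5$, and $S_8$, and $17$ in $S_7$.
For these values it uses three coins, and none of them is a sum of two coins of its system.

\emph{The family $F_1$.}
An optimal representation has fewer than $k$ coins of value $1$.
For $0\le\rho<k$, we thus have $\opt_C(ik+\rho)=\opt_{S_0}(i)+\rho=\grd_{S_0}(i)+\rho=\grd_C(ik+\rho)$.

\emph{The family $F_2$.}
For $v<N$, the remainder is less than $4k$ after one greedy step and less than $k$ after two, so $\grd_C(v)\le k+1$.
Every coin is congruent to $1$ modulo $k$, so $\opt_C(v)\equiv\grd_C(v)\pmod k$.
A counterexample $v<N$ would therefore have $\opt_C(v)\le1$, which is impossible.

\emph{The family $F_3$.}
A representation of $v<N$ contains at most one of the coins $k+2$, $k+3$, $k+4$, and the canonical system $(1,2,3,4)$ pays $w$ with $\lceil w/4\rceil$ coins.
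Since $\lceil w/4\rceil$ is nondecreasing and $k+2>4$, it is optimal to use the largest of these three coins that fits, if any does.

\emph{The family $F_4$.}
A positive value $v<N$ that is not a coin can be written as $ik+\rho$, where $ik+2$ is the largest coin below $v$ and $3\le\rho\le k+1$.
Then $\grd_C(v)=\lceil\rho/2\rceil$.
If $v$ is a sum of $t\ge2$ coins, then $\rho\equiv\sigma\pmod k$ for some $\sigma$ with $t\le\sigma\le2t$.
The inequality $t<\lceil\rho/2\rceil$ would give $0<\rho-\sigma<k$, a contradiction.

\emph{The family $F_5$.}
We apply Lemma~\ref{L:suff} with $u=k$ and $q=p=2k$.
Condition (b1) holds by Theorem~\ref{T:five} and inspection.
For $m=\lceil y/p\rceil=(k+1)/2$, we have $h(mp-y)=h(k-1)=m-1$, which is (b2).
Finally, $x=(m-1)p+1$, so $h(x+w)\ge m>h(w)$ for $0\le w<k$.
\end{proof}

\begin{thm}\label{T:main}
A system with $n$ types of coins, where $5\le n\le8$, is canonical if and only if it satisfies (a), (b), or (c) of Proposition~\ref{P:main}.
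\end{thm}
\begin{proof}
Necessity follows from Theorems~\ref{T:one} and~\ref{T:nec}.
Sufficiency follows from Theorem~\ref{T:one} and Lemmas~\ref{L:suff} and~\ref{L:table}.
\end{proof}

\begin{corollary}\label{C:seven}
A system $C$ with seven types of coins is canonical if and only if it satisfies (a) or has one of the following forms, where in (i)--(iii) we also require that $c_6$ be admissible for $C_4$:
\begin{itemize}
\item[(i)] $(1,a,b,2b-r,x,x+b-r,2x-r)$, where $(1,a,b)$ is canonical and $r\in\{0,1,a\}$;
\item[(ii)] $(1,a,2a-1,3a-2,x,x+a-1,2x-1)$;
\item[(iii)] $(1,a,2a,3a,x,x+a,2x)$;
\item[(iv)] $(1,2,3,4,x,x+1,2x)$ or $(1,2,3,4,x,x+2,2x)$;
\item[(v)] $(1,2,3,5,6,7,11)$.
\end{itemize}
\end{corollary}
\begin{proof}
We show that (i)--(iv) are the systems satisfying (b).
Note that every integer above $4$ is admissible for $(1,2,3,4)$.
If $p-p'\ne u$, Lemma~\ref{L:shape} gives $P=(1,2,3,4)$, $u=2$, and $q=4$, which is the second form in (iv).

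If $p-p'=u$, then $P=(1,a,b,b+u)$, where $(1,a,b)$ is canonical and $r=b-u\in\{0,1,a\}$.
Conversely, such a $P$ is canonical by Theorem~\ref{T:one}, and it is $u$-closed because $u\ge b-a\ge a-1$.
The choice $q=p$ gives (i).
The choice $q=b\ge2u$ requires $r=a$ and $b\in\{2a-1,2a\}$, and gives (ii) and (iii).
The choice $q=a\ge2u$ requires $a=2$, $b=3$, and $u=1$, and gives the first form in (iv).
\end{proof}

\section{Generalizations and conclusion}\label{S4}

Lemmas~\ref{L:top} and~\ref{L:suff} do not restrict $n$ from above, and together they give a partial characterization for any number of coins.

\begin{thm}\label{T:general}
Let $n\ge5$, and assume that $C_{n-3}$ is canonical and $c_n>c_{n-2}+c_{n-3}$.
Then $C$ is canonical if and only if it satisfies (a), or it satisfies (b1), (b2), and \eqref{E:weak}.
\end{thm}
\begin{proof}
\emph{Necessity.}
By Theorem~\ref{T:one} we may assume (H).
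We have $N>2p$ and $p<e$, so Lemma~\ref{L:top} gives $u<d$.
Its parts (i) and (ii) give (b1), and its part (iv) gives (b2).
For $0\le w<u$, we have $1+h(w)=\grd_C(x+w)=\opt_C(x+w)\le h(x+w)$.

\emph{Sufficiency.}
Apply Theorem~\ref{T:one} and Lemma~\ref{L:suff}.
\end{proof}

The family $(1,2,\ldots,n-3,x,x+1,2x)$ found in~\cite{SuMi21} is the case $u=1$, $q=2$ of this theorem.
At the opposite extreme are the canonical systems in which $C_k$ is noncanonical for all $4\le k<n$.
The next theorem disproves the conjecture of~\cite{AdAd10} about them.

\begin{thm}\label{T:class}
Let $n\ge5$ and $n\ne10$.
A system with $n$ types of coins and class ${+}{+}{+}{-}\cdots{-}{+}$ exists if and only if $n\ne7$.
\end{thm}
\begin{proof}
Examples for $n\not\equiv1\pmod3$ are given in~\cite{AdAd10,VaZh23}.
If $n=7$ and (H) holds, then $C$ satisfies (b) or equals $S_0$, and in both cases $C_4$ is canonical.
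It remains to treat $n=3j+4$ with $j\ge3$.
Let $C$ consist of the $3j+4$ coins
\[
\{2,5,7,12\}\ \cup\ \{7i+1:0\le i\le j\}\ \cup\ \{7i+4:0\le i\le2j-2\}.
\]
For $j=3$ this is $(1,2,4,5,7,8,11,12,15,18,22,25,32)$.
We have $N=14j-10$ and $y=N-7$.

First, $T$ is additive.
With $f=7j-11\ge10$, it consists of all numbers $7i$, $f+7i$, and $2f+7i$ $(i\ge0)$ that do not exceed $N$, together with $N-7$, $N-2$, and $N$.
Here $2f=N-12$.
Also $3f=N-2$ if $j=3$, and $3f>N$ if $j>3$.
As $7$ is the least positive element of $T$, additivity follows.

Second, $C$ is tight.
Consecutive coins differ by at most $7$, and the only positive integers below $7$ that are not coins are $3$ and $6$.
Hence the greedy algorithm pays $v<N$ with at most two coins, except in the following cases, where it uses three.
\begin{itemize}
\item $v\equiv0\pmod7$ and $v\ge21$.
Two coins with such a sum have residues $0,0$ or $2,5$, so their sum is at most $14$.
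\item $v\equiv3\pmod7$ and $v\ge7j+10$.
Two coins with such a sum have residues $1,2$ or $5,5$, so their sum is at most $\max(7j+3,24)$.
\end{itemize}
In neither case is $v$ a sum of two coins.
Thus $C$ is canonical by Lemma~\ref{L:two}, and so is $C_3$.

Finally, let $4\le k<n$ and $\delta=c_k-c_{k-1}\in\{1,2,3,4,7\}$.
We show that $T(C_k)$ is not additive.
If $\delta\in\{1,2,4\}$, then $3+\delta$ is a coin of $C_k$ and $3$ is not, so $C_k$ is not $\delta$-closed.
If $\delta=3$ and $c_k=11$, then $7+7-11=3$ is not a coin.
If $\delta=3$ and $c_k\ge15$, then $12-3=9$ is not a coin.
If $\delta=7$, then $7j+1<c_k<N$, and $2(7j+1)-c_k$ exceeds $12$ and is congruent to $5$ modulo $7$, so it is not a coin.
By Lemma~\ref{L:sum}, $C_k$ is noncanonical.
\end{proof}

Canonical systems are now characterized for up to eight types of coins, and for any larger number under the assumptions of Theorem~\ref{T:general}.
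We have not obtained a complete characterization for $n\ge9$.
We also leave open whether the class ${+}{+}{+}{-}\cdots{-}{+}$ is empty for $n=10$, the only length $n\ge5$ that Theorem~\ref{T:class} does not decide.

\appendix
\section{Proof of Lemma~\ref{L:open}}\label{AppA}

Here we assume (H), $n\le8$, and $u<d$, and that $P$ is not $u$-closed.

\begin{proof}
The set $T$ has at most nine elements.
By Lemma~\ref{L:top}(i) and $d<e<2d$, it contains the six elements of $T_0=\{0,d,e,2d,d+e,2e\}$.
Choose a coin $c\ge u$ of $P$ with $c-u\notin\overline C$.
Lemma~\ref{L:top}(ii) gives $c\ge e$.
Thus $s=N-c\in T$ satisfies
\[
s>e,\qquad s+e\le N,\qquad s+u\notin T.
\]
In particular, $s\ne2d$ and $s\ne d+e$.

Suppose $s\ge2e$.
Then $N\ge3e$, so $T$ consists of $T_0$ and the three larger numbers $2d+e$, $d+2e$, and $3e$.
Hence $N=3e$ and $s=2e$.
The element $3d$ of $T$ lies strictly between $d+e$ and $2d+e$, so $3d=2e$.
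But then $s+u=2d+e\in T$, a contradiction.

Therefore $e<s<2e$, and both $s$ and $s+e$ belong to $T\setminus T_0$.
The element $s+d$ of $T$ exceeds $d+e$, so it belongs to $T_0$ only if it equals $2e$.

\medskip\noindent
\emph{Case 1: $s+d\ne2e$.}
Then $T=T_0\cup\{s,s+d,s+e\}$, $N=s+e$, and $c=e$.
Thus $\overline C$ consists of the nine distinct numbers
\[
0,\ u,\ e,\ z,\ z+u,\ z+2u,\ x=z+e,\ y,\ N,
\]
where $0<z=s-e<e$.
Moreover, $d=c-u\notin\overline C$.
\begin{itemize}
\item Suppose $z>u$.
Lemma~\ref{L:top}(ii) gives $z-u\in\overline C$, so $z=2u$, and the least coin is $u=1$.
Thus $C=(1,2,3,4,d+1,d+3,d+4,2d+4)$ with $d\ge5$.
Lemma~\ref{L:sum}, applied to $2c=y+(d-2)<N$, gives $d-2\in\overline C$.
Hence $d\in\{5,6\}$, and $C$ is $S_2$ or $S_3$.

\item Suppose $z<u$.
Then $z=1$ and $c_2=u$.
The coins $u$ and $u+1$ force $u=2$ by Theorem~\ref{T:AA}.
Thus $C=(1,2,3,5,d+2,d+3,d+5,2d+5)$ with $d\ge4$.
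Lemma~\ref{L:sum}, applied to $2c=y+(d-1)<N$, gives $d-1\in\overline C$.
Hence $d\in\{4,6\}$, and $C$ is $S_4$ or $S_5$.
\end{itemize}

\noindent
\emph{Case 2: $s+d=2e$.}
Put $t=c-e=z-u\ge0$.
The set $\overline C$ contains the eight distinct numbers
\begin{equation}\label{E:eight}
t,\ \ t+u,\ \ t+2u,\ \ t+3u,\ \ c=t+d+u,\ \ x=c+u,\ \ y=c+2u,\ \ N=y+d,
\end{equation}
and at most one more, which is less than $x$.
Since $t+d=c-u\notin\overline C$, we have $d\notin\{2u,3u\}$.
We apply Lemma~\ref{L:sum} to
\[
2c=N+(t-u)=y+(t+d-u).
\]
If $t\ge u$, then $t-u$ is the ninth element of $\overline C$, and it is the least.
Hence $t=u=1$, and $C$ belongs to $F_3$ with $k=d\ge4$.

If $t<u$, then $t+d-u\in\overline C$, and there are two possibilities.
\begin{itemize}
\item The number $t+d-u$ occurs in \eqref{E:eight}.
Then $d-u\in\{u,2u,3u\}$, so $d=4u$, and the numbers \eqref{E:eight} are $t+iu$ for $i=0,1,2,3,5,6,7,11$.
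If $t>0$, the ninth element is $0$ and $t=1$, which gives $F_2$.
If $t=0$ and $u\ge2$, the ninth element is $1$, which gives $F_1$.
If $t=0$ and $u=1$, a ninth element could only be $4=t+d$, so there is none and $C=S_0$.

\item The number $t+d-u$ is the ninth element.
It is positive, so $t=0$, and we also have $d\ne4u$.
If $d-u\ge u$, Lemma~\ref{L:top}(ii) gives $d-2u\in\{0,u,2u,3u\}$.
Hence $d=5u$, $u=1$, and $C=S_1$.
If $d-u<u$, then $d-u=1$ and $c_2=u$.
The coins $2u$ and $c=2u+1$ force $u=2$ and $d=3$.
Since $C$ is $d$-closed and $3u=6$ is a coin, we get $t+d=3\in\overline C$, a contradiction.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Lemma~\ref{L:noncan}}\label{AppB}

Here we assume (H), $n\le8$, and $u<d$, and that $P$ is $u$-closed and noncanonical.

\begin{proof}
By Lemma~\ref{L:shape}, $P=(1,a,r+u,a+u,r+2u)$ with $r\in\{0,1\}$, and $b=2a-r$ differs from $r+u$.
Since $a<b<a+u$, the number $b$ is not a coin.
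Theorem~\ref{T:AA} gives $r+u\ge2a-1$.
Together with $r+u\ne b$, this shows that
\begin{equation}\label{E:ua}
u\ge2a-1>a,\qquad\text{and}\qquad u\ne2a\ \text{ if }r=0.
\end{equation}
The only coin of $P$ that is at least $2u$ is $p$, so $q=p$.
Putting $v=x-p>0$, we obtain $d=y-q=u+v$.

The value $2c_4=p+b$ is a counterexample to $P$, so $v\le b\le u+1$ by Lemma~\ref{L:prefix}.
Applying Lemma~\ref{L:sum} to $2c_4=x+(b-v)$ and $c_4+p=x+(a+u-v)$, we find that
\begin{equation}\label{E:rem}
\text{each of $b-v$ and $a+u-v$ is at least $u$ or belongs to $\{0,1,a\}$.}
\end{equation}
If $v=u$, then $p<3u=e$ and $x-u=p$, contrary to Lemma~\ref{L:top}(iii).
If $v<u$, then $p-d=r+u-v$ is a coin strictly between $r$ and $r+u$, because $C$ is $d$-closed.
This coin is $a$, or it is $1$ and $r=0$.
Three cases remain.
\begin{itemize}
\item $v=u+1$.
Then $b=u+1$, so $r=0$ and $u=2a-1$.
Since $a+u-v=a-1$, \eqref{E:rem} gives $a=2$.
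Hence $u=3$, $v=4$, and $C=S_7$.

\item $v=r+u-a$.
Then $a+u-v=b$ is not a coin, so $b\ge u$, and \eqref{E:ua} gives $u=2a-1$.
Now $b-v$ equals $a+1$ if $r=0$ and $a-1$ if $r=1$.
In both cases \eqref{E:rem} forces $a=2$.
Hence $C=S_6$ if $r=0$, and $C=S_8$ if $r=1$.

\item $r=0$ and $v=u-1$.
Then $a+u-v=a+1\ge u$ by \eqref{E:rem}, so $a=2$, $u=3$, and $x=8$.
Here $p=6<e=8$ and $x-u=5$ is a coin, contrary to Lemma~\ref{L:top}(iii).\qedhere
\end{itemize}
\end{proof}

\end{document}
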